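# Impartial selection with logarithmic loss via differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In impartial selection, $n$ agents nominate one another and one of them is selected, subject to the rule that no agent can affect its own probability of winning. The best worst-case guarantee we know of lets the winner trail the most nominated agent by $O(n^{2/3}\ln^{1/3}n)$ nominations in expectation, while known lower bounds are constants. We give an exactly impartial, efficient mechanism that loses $O(\ln n)$ nominations, and we prove that no impartial mechanism has bounded loss. The construction adapts the private data-dependent priors of Dziugaite and Roy (2018): the agents whose ballots are set aside, usually chosen without looking at the ballots, are instead chosen by a differentially private mechanism. For arbitrary scores of sensitivity one and polynomial range, the method gives loss $O(\ln^2 n)$, and we show that $\Omega(\ln n/\ln\ln n)$ is necessary.

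## 1 Introduction

Prizes, offices and grants are often awarded by a vote among the candidates themselves. A selection mechanism is *impartial* if each agent's probability of winning does not depend on that agent's ballot (Alon et al., 2011; Holzman and Moulin, 2013). Its *additive loss* is the worst-case difference between the largest number of nominations and the expected number received by the winner.

The usual route to impartiality is sample splitting. Before reading the ballots, one draws a random sample, partition or ordering of the agents, and this determines whose ballots may count for whom. The best guarantees we are aware of were obtained in this way.

**Theorem 1.1** (Caragiannis, Christodoulou and Protopapas, 2022). *There are impartial randomized mechanisms with additive loss $O(n^{2/3}\ln^{1/3}n)$ for arbitrary nominations, and $O(\sqrt n)$ when each agent nominates one other agent.*

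The same authors prove a lower bound of $\Omega(\sqrt n)$ for a class of sampling mechanisms. For general randomized mechanisms, the known lower bounds are constants. This leaves two questions open: must the loss be polynomial in $n$, and could it even be bounded? We show that both answers are no.

The weakness of a split drawn in advance is that it cannot know who the contenders are. PAC-Bayes bounds have a similar weakness, since their prior must be fixed before the data are seen. Dziugaite and Roy (2018) showed that differential privacy can replace independence there. In their application, a high-temperature Gibbs sample, which is very private, supplies the prior for a low-temperature Gibbs posterior, which is accurate.

We make the same substitution. We choose a *panel* of $O(\ln n)$ agents by a sequence of Gibbs samples at decreasing temperatures, and each sample ignores the ballots of the agents already chosen. The winner is a member of the panel.

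One obstacle is new. A generalization bound can absorb the cost of privacy as an extra term, but impartiality is an equality. We restore the equality by moving probability between members of the panel. Privacy guarantees that little probability has to go to the members chosen at high temperature, who may be poor candidates.

Our results are as follows. All upper bounds hold for mechanisms that always select a winner.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Nominations | $1600\ln n$ (Theorem 5.1) | $(1-o(1))\frac{\ln\ln n}{\ln\ln\ln n}$ (Theorem 6.1) |
| Nominations, mechanism also 2-differentially private | $1600\ln n$ (Theorem 5.1) | $(\frac14-o(1))\ln n$ (Proposition 6.3) |
| Scores of sensitivity one in $[0,n]$ | $O(\ln^2 n)$ (Corollary 4.3) | $\Omega(\frac{\ln n}{\ln\ln n})$ (Theorem 6.2) |

Theorem 5.1 improves both parts of Theorem 1.1 exponentially. We do not determine the exact rate in the first or third row, and we have not optimized constants.

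## 2 Other Related Work

Fischer and Klimm (2015) attain the optimal multiplicative guarantee of $1/2$. Bousquet, Norin and Vetta (2014) show that the ratio can tend to one as the largest score grows. For deterministic mechanisms, Cembrano, Fischer, Hannon and Klimm (2024) obtain additive loss $O(n^{(1+\kappa)/2})$ when each agent casts $O(n^\kappa)$ nominations. They also prove that $n-1$ is optimal for unrestricted ballots, so randomization is essential for our upper bounds. Caragiannis et al. (2023) obtain polylogarithmic loss on average under certain known product distributions of the ballots. Our guarantees hold for every profile.

McSherry and Talwar (2007) observed that private mechanisms are approximately truthful. Exact truthfulness has been obtained from them by adding a mechanism that penalizes misreports (Nissim, Smorodinsky and Tennenholtz, 2012) or by charging payments (Huang and Kannan, 2012). Neither is available here.

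Several of our tools have precedents. A randomized impartial selection is an impartial division of one unit, in the sense of de Clippel, Moulin and Tideman (2008). A default winner whose ballot is ignored appears in Holzman and Moulin (2013). Passing a residual among agents who cannot influence their own shares is familiar from the redistribution of VCG payments (Guo and Conitzer, 2009; Moulin, 2009). Symmetrization over permutations is standard in lower bounds for impartial selection.

## 3 Preliminaries

There are $n\ge2$ agents. Each submits a ballot $x_i$ from a set containing a distinguished *blank* ballot. For a profile $x=(x_1,\dots,x_n)$ and $A\subseteq[n]$, let $x_{-A}$ be the profile in which the ballots of $A$ are replaced by blanks. Agents in $A$ remain candidates.

Agent $j$ has a score $d_j(x)\ge0$. Write $d^*(x)=\max_j d_j(x)$, and call $g_j(x)=d^*(x)-d_j(x)$ the *gap* of $j$. We always assume *sensitivity one*: changing one ballot changes each score by at most one.

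Scores are *additive* if
$$x_i\in[0,1]^n,\qquad x_{ii}=0,\qquad d_j(x)=\sum_i x_{ij},$$
and the blank ballot is zero. *Nominations* are the case $x_{ij}\in\{0,1\}$. A non-additive example is the maximin score of ranked ballots, $d_j=\min_{k\ne j}\#\{i: i\text{ ranks }j\text{ above }k\}$.

**Definition 3.1.** A *mechanism* maps each profile $x$ to a probability vector $q(x)$ on $[n]$. It is *impartial* if, for every $j$, $q_j(x)$ does not depend on $x_j$. Its *loss* is
$$\sup_x\Big(d^*(x)-\sum_j q_j(x)d_j(x)\Big).$$

This is the standard definition for randomized mechanisms. It does not require a lottery over deterministic impartial mechanisms. Our lower bounds also cover *partial* mechanisms, which satisfy only $q_j\ge0$ and $\sum_jq_j\le1$.

### 3.1 Differential privacy

A mechanism $q$ is *$\epsilon$-differentially private* if $q_j(x)\le e^\epsilon q_j(x')$ for all $j$ and all profiles $x,x'$ that differ in one ballot (Dwork et al., 2006). The *Gibbs mechanism* at inverse temperature $\tau$ is
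$$G^\tau_j(x)=\frac{e^{\tau d_j(x)}}{\sum_k e^{\tau d_k(x)}}.$$

**Lemma 3.2** (McSherry and Talwar, 2007). *For $\tau>0$, $G^\tau$ is $2\tau$-differentially private. If $J\sim G^\tau(x)$, then $\mathbb E\,e^{\tau g_J(x)}\le n$, and hence $\mathbb E\,g_J(x)\le\tau^{-1}\ln n$.*

Indeed, one ballot changes the numerator and the denominator by a factor of at most $e^\tau$ each, and the exponential moment equals $ne^{\tau d^*}/\sum_ke^{\tau d_k}$.

## 4 Impartial mechanisms

Suppose a set $A$ is drawn independently of $x$, and a winner is then picked from $A$ using only $x_{-A}$. This mechanism is impartial. But if $A$ is small it probably misses the best agent, and if $A$ is large many ballots are lost. The set $A$ plays the role of a data-independent prior, and we now let it depend on the ballots.

### 4.1 Ballot-dependent panels

Fix mechanisms $p^1,\dots,p^K$, and let $p^{K+1}$ be uniform on $[n]$. A *panel* is a sequence $I=(i_1,\dots,i_{K+1})$ of agents, with repetitions allowed. We say that $i_l$ holds *slot* $l$, and write
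$$A_l=\{i_{l+1},\dots,i_{K+1}\}.$$
Thus $A_0$ is the set of all members and $A_{K+1}=\emptyset$.

The slots are filled from $K+1$ down to $1$, by drawing $i_l\sim p^l(x_{-A_l})$. The probability of $I$, and its value when every member's ballot is blank, are
$$P_I(x)=\prod_{l=1}^{K+1}p^l_{i_l}(x_{-A_l}),\qquad \bar P_I(x)=P_I(x_{-A_0}).\tag{4.1}$$
Two properties follow directly from (4.1):

- The ballot of $i_l$ does not enter the factors $1,\dots,l-1$.
- The ballot of $i_{K+1}$ does not enter $P_I$ at all.

A *split* assigns to every panel $I$ nonnegative functions $F_{I,1},\dots,F_{I,K+1}$ of the profile that sum to $P_I$, such that $F_{I,l}$ does not depend on the ballot of $i_l$.

**Lemma 4.1.** *Given a split, draw $I$ with probability $P_I(x)$, choose slot $l$ with probability $F_{I,l}(x)/P_I(x)$, and select $i_l$. This mechanism is impartial.*

The reason is that $j$ wins with probability $\sum_I\sum_{l:i_l=j}F_{I,l}(x)$, and no term depends on $x_j$.

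Privacy alone guarantees a split that puts little weight on the higher slots.

**Theorem 4.2** (Impartiality with private panels). *Let $0<\epsilon\le1/4$ and $\epsilon_l=\epsilon2^{-l}$. If $p^l$ is $\epsilon_l$-differentially private for each $l\le K$, then there is a split with*
$$F_{I,l}\le32\,\epsilon_l\,P_I\qquad(2\le l\le K+1).$$

The proof is in Appendix A. The weight of a slot is proportional to its privacy parameter, while the gap of a Gibbs sample is inversely proportional to it. Each slot therefore contributes $O(\ln n)$ to the loss, apart from the effect of blanking ballots.

**Corollary 4.3** (General scores). *Let the scores have sensitivity one and lie in $[0,R]$, where $R\ge2$, and put $K=\lceil\log_2R\rceil$. There is an impartial mechanism with loss at most $64K\ln n+16K+4$.*

## 5 Higher-order privacy of Gibbs panels

For additive scores the factor $K$ can be removed. This is our main result.

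**Theorem 5.1.** *For additive scores, and in particular for nominations, there is an impartial mechanism with loss at most $1600\ln n$. It is 2-differentially private. A winner can be sampled with $O(n^2\ln n)$ operations on real numbers, counting an exponential as one operation.*

Throughout this section, take
$$K=\lceil\log_2n\rceil,\qquad\tau=\tfrac1{128},\qquad\tau_l=\tau2^{-l},\qquad p^l=G^{\tau_l}\quad(l\le K).$$
For a function $H$ of the profile, define the commuting operators
$$E_vH(x)=H(x_{-\{v\}}),\qquad D_v=\mathrm{Id}-E_v,\qquad D_S=\prod_{v\in S}D_v.$$

Differential privacy controls the first differences $D_vP_I$. For Gibbs panels, the mixed differences are smaller still.

**Lemma 5.2.** *For every panel $I$,*
$$e^{-2\tau}\bar P_I\le P_I\le e^{2\tau}\bar P_I.$$
*Moreover, let $S\subseteq A_0$ be nonempty, and let $m$ be the highest slot held by a member of $S$. Then*
$$|D_SP_I|\le2^{-|S|-m-1}\,\bar P_I.$$

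### 5.1 Small mixed differences yield logarithmic loss

List the distinct members of $I$ as $v_1,\dots,v_k$, in order of the lowest slot they hold. Call these slots $1=f_1<\dots<f_k$, and set
$$\theta_s=2^{1-s-f_s}.$$
These quantities depend on $I$ but not on the profile. Define
$$\begin{aligned}
F_{I,1}&=E_{v_1}P_I-2\Big(\sum_{s=2}^k\theta_s\Big)\bar P_I,\\
F_{I,f_s}&=E_{v_s}D_{\{v_1,\dots,v_{s-1}\}}P_I+2\theta_s\bar P_I\qquad(2\le s\le k),
\end{aligned}\tag{5.1}$$
and let $F_{I,l}=0$ for the remaining slots.

In words, $v_1$ takes the probability that the panel would have had if $v_1$ had abstained. Each later member takes what would have been left over had that member abstained. The multiples of $\bar P_I$ cancel in the sum and serve to keep every share positive.

**Lemma 5.3.** *The functions (5.1) form a split, and*
$$\theta_s\bar P_I\le F_{I,f_s}\le3\theta_s\bar P_I\qquad(1\le s\le k).$$

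The mechanism of Theorem 5.1 is Lemma 4.1 applied to this split. The factor $2^{-f_s}$ in $\theta_s$ offsets the gap of $v_s$, and the factor $2^{-s}$ makes the sum over members converge. Appendix B contains the proofs.

## 6 Lower bounds

We first rule out bounded loss.

**Theorem 6.1.** *Let $T\ge2$ be an integer and $n\ge(T^2+1)^{(T+2)!}$. For nominations, every impartial mechanism, even a partial one, has loss at least $T-1$. Consequently, the optimal loss is at least $(1-o(1))\ln\ln n/\ln\ln\ln n$.*

The proof builds a profile in which every agent with a small gap can, by changing its own ballot, become indistinguishable from a very large group. Impartiality then forces its probability of winning to be tiny.

For general scores, much smaller groups suffice. The factor $\ln n$ that Corollary 4.3 inherits from private selection is therefore nearly necessary for impartiality itself.

**Theorem 6.2.** *Let $T\ge2$ be an integer and $n\ge2T^{2T}$. There are finite ballot sets and scores of sensitivity one in $[0,T]$ for which every impartial mechanism, even a partial one, has loss at least $T-1$. In particular, the loss can be $\Omega(\ln n/\ln\ln n)$.*

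Finally, the standard packing argument shows that Theorem 5.1 is optimal, up to the constant, among mechanisms with the same privacy guarantee.

**Proposition 6.3.** *For nominations, every 2-differentially private mechanism has loss at least $(1-n^{-1/2})\lfloor\frac14\ln n\rfloor$.*

These three results are proved in Appendix C. It remains open whether an impartial mechanism that is not private can have loss $o(\ln n)$ for nominations.

## A Proofs for Section 4.1

**Proof of Theorem 4.2.** Fix $I$ and drop it from the notation. If $P$ vanishes at one profile, then by privacy it vanishes at every profile, and we take all shares to be zero. Otherwise $P>0$. Define
$$H_l(x)=P(x_{-A_l})-P(x_{-A_{l-1}})\qquad(1\le l\le K).$$
Since $P$ ignores the ballot of $i_{K+1}$, we have $P(x)=P(x_{-A_K})$. Hence
$$P=\bar P+\sum_{l=1}^KH_l.$$

The profiles $x_{-A_l}$ and $x_{-A_{l-1}}$ differ at most in the ballot of $i_l$, which can enter only the factors $l,\dots,K$ of (4.1). By privacy,
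$$\left|\ln\frac{P(x_{-A_l})}{P(x_{-A_{l-1}})}\right|\le\sum_{m=l}^K\epsilon_m\le2\epsilon_l.$$
Summing over $l$ shows that every $P(x_{-A_l})$, including $P(x)$, is within a factor $e^{2\epsilon}\le2$ of $\bar P(x)$. The inequality $|a-b|\le\max(a,b)\,|\ln(a/b)|$ now gives $|H_l|\le4\epsilon_l\bar P$.

Set
$$F_1=\Big(1-4\sum_{l=1}^K\epsilon_l\Big)\bar P,\qquad F_{l+1}=H_l+4\epsilon_l\bar P\quad(1\le l\le K).$$
These functions sum to $P$, and they are nonnegative because $4\epsilon\le1$. The function $\bar P$ ignores every member's ballot. The function $H_l$ ignores the ballot of $i_{l+1}$, since $i_{l+1}\in A_l\subseteq A_{l-1}$. So we have a split. Finally,
$$F_{l+1}\le8\epsilon_l\bar P\le16\epsilon_lP=32\epsilon_{l+1}P.\qquad\square$$

**Proof of Corollary 4.3.** Apply Theorem 4.2 with $\epsilon=1/4$ and $p^l=G^{\epsilon_l/2}$. Since $32\epsilon_1\ge1$, the bound $F_{I,l}\le32\epsilon_lP_I$ also holds for $l=1$.

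Fix $x$. Blanking at most $K$ ballots changes each gap by at most $2K$. Applying Lemma 3.2 conditionally on the higher slots gives
$$\mathbb E\,g_{i_l}(x)\le\frac{2\ln n}{\epsilon_l}+2K\qquad(l\le K).$$
The last slot has gap at most $R\le2^K$. The expected gap of the winner is therefore at most
$$\sum_{l=1}^K32\epsilon_l\Big(\frac{2\ln n}{\epsilon_l}+2K\Big)+32\epsilon_{K+1}R\le64K\ln n+16K+4.\qquad\square$$

## B Proofs for Section 5

**Proof of Lemma 5.2.** Fix $I$ and $x$, and put $\tau_{K+1}=0$. For $v\in A_0$, let $\lambda(v)$ be the highest slot held by $v$. The ballot of $v$ is blanked in factor $l$ exactly when $l<\lambda(v)$. Define
$$\sigma_v=\sum_{l\ge\lambda(v)}\tau_l\le\tau2^{1-\lambda(v)}.$$
Since $\lambda$ is injective, $\sum_v\sigma_v\le2\tau$.

For $z\in\mathbb C^{A_0}$, multiply each member's ballot $x_v$ by $z_v$ in the formula for $P_I$, and divide by $\bar P_I(x)$. The result is
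$$\Phi(z)=\prod_{l=1}^{K}\frac{e^{w_{l,i_l}}}{\sum_j\pi_{l,j}\,e^{w_{l,j}}},$$
where
$$\pi_{l,j}=G^{\tau_l}_j(x_{-A_0}),\qquad w_{l,j}=\tau_l\sum_{v:\lambda(v)\le l}z_vx_{vj}.$$
Let $a_l=\tau_l\sum_{v:\lambda(v)\le l}|z_v|$. Then $|w_{l,j}|\le a_l$, and
$$a(z):=\sum_la_l=\sum_v\sigma_v|z_v|.$$

At $z=(1,\dots,1)$, each $w_{l,j}$ lies in $[0,a_l]$, so factor $l$ lies in $[e^{-a_l},e^{a_l}]$. As $a(z)\le2\tau$ there, the first claim follows.

Now let $z$ be complex with $a(z)<1/5$. Since $\pi_l$ is a probability vector,
$$\Big|\sum_j\pi_{l,j}e^{w_{l,j}}\Big|\ge1-(e^{a_l}-1)\ge e^{-2a_l}.$$
The last step holds because $2-e^t-e^{-2t}$ is concave and is nonnegative at $t=0$ and $t=1/5$. Thus $\Phi$ is holomorphic on $\{a(z)<1/5\}$, and $|\Phi|\le e^{3/5}<2$ on that set.

By the fundamental theorem of calculus in each variable of $S$,
$$\frac{D_SP_I(x)}{\bar P_I(x)}=\int_{[0,1]^S}\partial_S\Phi(t,\mathbf 1)\,dt,$$
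where $\partial_S=\prod_{v\in S}\partial/\partial z_v$ and the coordinates outside $S$ equal one.

Let $v^*\in S$ satisfy $\lambda(v^*)=m$. Around $(t,\mathbf 1)$, take the closed polydisc in the variables of $S$ with radius $2^{m+3}$ for $v^*$ and radius $2$ for the others. On this polydisc,
$$a(z)\le3\sum_v\sigma_v+2^{m+3}\sigma_{v^*}\le6\tau+16\tau<\tfrac15.$$
Cauchy's estimate gives
$$|\partial_S\Phi(t,\mathbf 1)|\le2\cdot2^{-(|S|-1)}\cdot2^{-(m+3)}=2^{-|S|-m-1}.$$
Integrating proves the second claim. $\square$

**Proof of Lemma 5.3.** Write $S_s=\{v_1,\dots,v_s\}$, with $S_0=\emptyset$. Since $E_{v_s}D_{S_{s-1}}=D_{S_{s-1}}-D_{S_s}$, the shares sum to $P_I-D_{A_0}P_I$. The last term vanishes, because $A_0$ contains $i_{K+1}$, whose ballot does not enter $P_I$.

The share $F_{I,f_s}$ ignores the ballot of $v_s$, because both $\bar P_I$ and every function of the form $E_{v_s}H$ do.

Let $s\ge2$. Slot $f_s-1$ is held by a member of $S_{s-1}$, so Lemma 5.2 applies to $S_{s-1}$ with $m\ge f_s-1$. Apply it at the profile $x_{-\{v_s\}}$, where $\bar P_I$ has the same value as at $x$:
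$$|E_{v_s}D_{S_{s-1}}P_I|\le2^{-(s-1)-(f_s-1)-1}\bar P_I=\theta_s\bar P_I.$$
This gives the stated bounds for $s\ge2$.

For $s=1$, note that $\theta_1=1/2$. Also $f_s\ge s$, so $\sum_{s\ge2}\theta_s\le\sum_{s\ge2}2^{1-2s}=1/6$. The first claim of Lemma 5.2 then gives
$$\tfrac12\le e^{-2\tau}-\tfrac13\le F_{I,1}/\bar P_I\le e^{2\tau}\le\tfrac32.$$
In particular, all shares are nonnegative. $\square$

**Proof of Theorem 5.1.** Impartiality follows from Lemmas 4.1 and 5.3.

*Loss.* Fix $x$, write $g_j=g_j(x)$, and take expectations over the panel. By Lemmas 5.2 and 5.3, the winner's expected gap is
$$\sum_I\sum_sF_{I,f_s}(x)\,g_{v_s}\le3e^{2\tau}\,\mathbb E\sum_s2^{1-s}\,2^{-f_s}g_{i_{f_s}}\le6e^{2\tau}\,\mathbb E\max_{l\le K+1}2^{-l}g_{i_l}.\tag{B.1}$$

For $1\le l\le K$, blanking $A_l$ lowers each score by an amount in $[0,K]$. Hence $g_j(x)\le g_j(x_{-A_l})+K$. Lemma 3.2, applied conditionally on the higher slots, gives
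$$\mathbb E\exp(\tau2^{-l}g_{i_l})\le ne^{\tau K/2}.$$
This also holds for $l=K+1$, since $2^{-K-1}g_j\le1/2$ for every $j$. Bounding a maximum of exponentials by their sum and using Jensen's inequality,
$$\mathbb E\max_l2^{-l}g_{i_l}\le\frac{\ln((K+1)n)}{\tau}+\frac K2\le258\ln n.$$
Here we used $K+1\le n$ and $K\le2\log_2n$. Since $6e^{1/64}\cdot258<1600$, (B.1) gives the claimed loss.

*Privacy.* By Lemma 3.2, changing one ballot changes $\bar P_I$ by a factor of at most $e^{2\sum_l\tau_l}\le e^{2\tau}$. By Lemma 5.3, each nonzero share then changes by a factor of at most $3e^{2\tau}<e^2$. The same bound holds for each winning probability, which is a sum of shares.

*Running time.* Computing the scores takes $O(n^2)$ operations. Drawing the panel, or evaluating $P_I(x_{-U})$ for some $U\subseteq A_0$, then takes $O(nK)$ operations, by subtracting the blanked ballots one at a time. Expanding (5.1) requires at most $2^{K+1}<4n$ such evaluations in total. $\square$

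## C Proofs for Section 6

**Proof of Theorem 6.1.** Call a partial mechanism *symmetric* if $q_{\pi(j)}(\pi x)=q_j(x)$ for every relabelling $\pi$ of the agents. Averaging over relabellings preserves impartiality and does not increase the loss. It therefore suffices to treat symmetric mechanisms.

For a nomination profile on a set $V$, let $B_j=\{i\ne j:x_{ij}=0\}$. Then $d_j=|V|-1-|B_j|$.

*Construction.* Let $V_0$ consist of one agent. Given $V_t$, of size $n_t$, put $M_t=T^2n_t$ and
$$V_{t+1}=V_t\sqcup\{(B,a):B\subseteq V_t,\ |B|=t+1,\ a\in[M_t]\}.$$
By induction, $n_t\ge t+1$. Extend any profile $y$ on $V_t$ to a profile $\mathrm{ext}(y)$ on $V_{t+1}$ as follows:

- Nominations within $V_t$ are as in $y$.
- Every new agent nominates every other agent of $V_{t+1}$.
- An agent $i\in V_t$ nominates $(B,a)$ exactly when $i\notin B$.

Let $x^0$ be the profile on $V_0$, and let $x^{t+1}=\mathrm{ext}(x^t)$. Extension does not change $B_j$ for existing agents. So an agent of $V_s\setminus V_{s-1}$ has $|B_j|=s$ in every $x^t$ with $t\ge s$, where $V_{-1}=\emptyset$.

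*Claim.* Every symmetric impartial partial mechanism $q$ on $V_t$ satisfies
$$\sum_{u\in V_{t-1}}q_u(x^t)\le t/T^2.$$

This is trivial for $t=0$. Assume it for $t$, and let $q$ be such a mechanism on $V_{t+1}$. Define $q'_u(y)=q_u(\mathrm{ext}(y))$ for $u\in V_t$. This partial mechanism is impartial, since changing the ballot of $u$ in $y$ changes only the ballot of $u$ in $\mathrm{ext}(y)$. It is symmetric, since a permutation $\pi$ of $V_t$ extends by $(B,a)\mapsto(\pi B,a)$ and then commutes with $\mathrm{ext}$. By induction,
$$\sum_{u\in V_{t-1}}q_u(x^{t+1})\le t/T^2.$$

Now let $u\in V_t\setminus V_{t-1}$ and $B=B_u\cup\{u\}$, a subset of $V_t$ of size $t+1$. Let $x'$ be $x^{t+1}$ with $u$ changed to nominate everyone else. In $x'$, the agent $u$ and the $M_t$ agents $(B,a)$ all nominate everyone else, and each is nominated by exactly the other agents outside $B_u$. Exchanging any two of them fixes $x'$. Impartiality and symmetry give
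$$q_u(x^{t+1})=q_u(x')\le\frac1{M_t+1}.$$
There are at most $n_t$ such agents $u$, so together they contribute at most $1/T^2$. This proves the claim.

*Size.* We have $n_1=T^2+1$. For $t\ge1$,
$$n_{t+1}\le n_t+T^2n_t^{t+2}\le n_t^{t+3}.$$
Hence $n_T\le(T^2+1)^{(T+2)!}\le n$.

*Loss.* Pad $x^T$ to $n$ agents by adding agents who neither cast nor receive nominations. A symmetric impartial mechanism on $n$ agents induces a partial one on $V_T$ through this padding. By the claim, $V_{T-1}$ receives probability at most $1/T$. The top score is $d^*=n_T-1\ge T$, and every agent outside $V_{T-1}$ has score at most $d^*-T$. The expected score is therefore at most $d^*-T+1$.

The asymptotic statement follows from $\ln\ln\big((T^2+1)^{(T+2)!}\big)=(1+o(1))\,T\ln T$. $\square$

**Proof of Theorem 6.2.** Put $N_t=T^{2t}$ for $0\le t\le T$. Let $V$ be a set of $\sum_tN_t\le2T^{2T}$ agents. Any remaining agents have only the blank ballot and score zero.

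*A coloured graph.* Call a map $h:V\to\{0,\dots,T\}$ *balanced* if it places exactly $N_t$ agents at each level $t$. For every balanced $h$ and every $i$ with $h(i)=t<T$, let $h^i$ be the map obtained by moving $i$ to level $t+1$. Say that $h^i$ has *type* $t$, and join $h$ to $h^i$ by an edge of colour $i$.

The resulting graph $\Gamma$ is connected. Indeed, two steps exchange any two agents at adjacent levels, and these exchanges connect all balanced maps because every level is nonempty.

Suppose a path from $h$ to $h'$ uses only colours in $S$. We claim that
$$|h(j)-h'(j)|\le|S|\qquad\text{for all }j\in V.\tag{C.1}$$
Agents outside $S$ do not move. So the multiset of levels occupied by $S$ is the same at every balanced vertex of the path. Whenever an agent moves between levels $t$ and $t+1$, the balanced end of that edge has a member of $S$ at level $t$. At most $|S|$ values of $t$ can therefore occur, which proves (C.1).

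*Ballots and scores.* We use the mod-2 homology cover of $\Gamma$. A ballot of $i$ is a set of edges of colour $i$, so a profile is an edge set $y$. Fix a vertex $h_0$. Say that $y$ *encodes* $h$ if its set of odd-degree vertices is $\{h_0\}\triangle\{h\}$. By connectivity, every vertex is encoded by some profile. If $y$ encodes $h$, set $d_j(y)=T-h(j)$.

Suppose $y$ and $y'$ encode distinct vertices and differ only in the ballots of $S$. Those vertices are the only odd-degree vertices of $y\triangle y'$, which therefore contains a path between them with colours in $S$. By (C.1), each $d_j$ is 1-Lipschitz on encoding profiles for the Hamming distance $\rho$ on ballots. Extend it to all profiles by
$$d_j(y)=\min\Big\{T,\ \min_{y'\text{ encoding}}\big(d_j(y')+\rho(y,y')\big)\Big\}.$$
The extended scores have sensitivity one and lie in $[0,T]$.

*Loss.* Let $q$ be impartial, and let $\bar q(h)$ be its average over the profiles that encode $h$. Toggling the edge between $h$ and $h^i$ is a bijection between their encoding profiles, and it changes only the ballot of $i$. Thus $\bar q_i(h)=\bar q_i(h^i)$.

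Let $b$ be the number of balanced maps and $b_t$ the number of maps of type $t$. Counting the edges between them gives $bN_t=b_t(N_{t+1}+1)$. For $t<T$, it follows that
$$\frac1b\sum_{h\text{ balanced}}\ \sum_{i:h(i)=t}\bar q_i(h)=\frac1b\sum_{h'\text{ of type }t}\ \sum_{i:h'(i)=t+1}\bar q_i(h')\le\frac{b_t}{b}\le\frac1{T^2}.$$
Summing over $t<T$, we find a profile that encodes a balanced map and gives total probability at most $1/T$ to the agents with positive score. At that profile the top score is $T$ and the expected score is at most $1$. $\square$

**Proof of Proposition 6.3.** Some agent $j$ has probability at most $1/n$ when all ballots are blank. Let $L=\lfloor\frac14\ln n\rfloor$ other agents nominate $j$ alone. By privacy, $j$ now wins with probability at most $e^{2L}/n\le n^{-1/2}$. Its score is $L$ and every other score is zero, so the loss is at least $(1-n^{-1/2})L$. $\square$
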